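\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\bS}{\mathbb S}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{Spectral Clustering and Block Models:\\ Geodesic Ranks and a Sharp Cap on Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spectral clustering of sparse block models from geodesic distances. Replacing each row of the geodesic matrix by ranks gives a method with no truncation and no tuning parameter. Its $K-1$ leading singular vectors are correlated with the $K$ blocks everywhere above the Kesten--Stigum threshold. We also find the critical cap on distances at which the $K$ leading eigenvectors used by Bhattacharyya and Bickel lose the blocks.
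\end{abstract}

\section{Introduction}

Partitioning a graph by eigenvectors goes back to Fiedler \cite{F}. When the average degree is bounded, the extreme eigenvectors of the adjacency matrix and of the Laplacians reflect local irregularities, and other matrices are needed.

Bhattacharyya and Bickel \cite{BB} proposed the matrix of geodesic distances. Their main theorem states that its $K$ leading eigenvectors, after classical scaling, misclassify fewer than half of the vertices of a symmetric $K$-block model above the Kesten--Stigum threshold. They conjectured the same for a wider class of models. Later work on distance matrices \cite{ABRS,SM} reaches the threshold by discarding all distances beyond a small fraction of the typical one.

We improve on these results in two ways. First, no truncation is needed if distances are replaced by ranks. One singular vector of the rank matrix then does better than chance, down to the threshold, and the leading singular vectors are correlated with the blocks in all the models of the conjecture. Second, for distances capped at any fixed fraction of the typical distance, we determine when a given number of eigenvectors is informative. Both results follow from an operator norm approximation of the geodesic matrix that is valid at all distances. Section 2 sets up the model and reviews earlier work, Section 3 describes the algorithm, and Section 4 contains the theorems and their proofs.

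\section{Preliminaries}

\subsection{Notation and the Stochastic Block Model}

\begin{definition}
Fix a positive probability vector $\pi$ on $[K]$ and a symmetric nonnegative $K\times K$ matrix $B$. In the sparse \textbf{stochastic block model} $G_n$, the types $c_1,\dots,c_n$ are independent with law $\pi$. Given the types, the edge indicators $A_{uv}$, $u<v$, are independent with means $p_{uv}=B_{c_uc_v}/n$.
\end{definition}

Let $\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_K|$ be the eigenvalues of $M=(B_{ab}\pi_b)$, with eigenvectors $\phi_k$ orthonormal in $L^2(\pi)$. Then
\begin{equation}\label{eq:B}
B_{ab}=\sum_k\lambda_k\phi_k(a)\phi_k(b).
\end{equation}
The \emph{symmetric model} has $\pi_a=1/K$ and $B=(p-q)I+q\one\one^T$ with $p>q>0$. In it $\lambda_1=(p+(K-1)q)/K$ and $\lambda_2=\dots=\lambda_K=(p-q)/K$. We write
\[
\alpha=\lambda_1,\qquad\lambda=\lambda_2,\qquad\tau=\lambda^2/\alpha,\qquad\theta=\log\lambda/\log\alpha .
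\]
The largest component is $\cC$, its size is $N$, and $J=I-N^{-1}\one\one^T$. The operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\circ$ is the entrywise product. The symbol $\tO$ hides powers of $\log n$, and ``whp'' means with probability tending to one. The constants $c,C,\varepsilon>0$ may change from line to line.

\subsection{Spectral Clustering}

A spectral method embeds the vertices by a few leading eigenvectors or singular vectors of a matrix and then partitions the embedded points. Matrices known to work at bounded degree include the self-avoiding path matrix \cite{M}, the non-backtracking matrix \cite{BLM} and the Bethe Hessian \cite{DM}. The matrix of \cite{BB} is
\begin{equation}\label{eq:Dbar}
\bar D=-J(D\circ D)J,\qquad D(u,v)=\min\{d_G(u,v),\ell_0\},\quad u,v\in\cC .
\end{equation}
Here $d_G$ is the graph distance, and the cap $\ell_0$ is an unspecified multiple of $\log n$.

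\subsection{Asymptotics}

Let $\err(\hat c)$ be the fraction of vertices misclassified by $\hat c$, minimized over relabelings of the blocks. In the symmetric model, guessing gives $1-1/K$. Decelle et al.\ \cite{DKMZ} predicted that one can do better in polynomial time when $\tau>1$. This was proved for $K=2$ in \cite{M,MNS2} and in general in \cite{AS}; see also \cite{BLM}. For $K=2$ no method does better when $\tau\le1$ \cite{MNS1}.

Typical distances in $\cC$ are close to $\log_\alpha n$. Abbe, Boix, Ralli and Sandon \cite{ABRS} analyzed the matrices $1\{d_G=\ell\}$ and $1\{d_G\le\ell\}$ for two blocks and $\ell=\kappa\log_\alpha n$ with $\kappa<1/4$. Stephan and Massouli\'e \cite{SM} treated $1\{d_G=\ell\}$ for any number of blocks with $\kappa<1/12$. These are the results closest to ours.

Two comments on the theorem of \cite{BB} are needed. The typical distances within and between blocks found there both equal $\log_\alpha n+O(1)$. The eigenvalue gap used in its proof is therefore $o(n)$, and the $o(n)$ perturbation bound given there does not resolve it. We use no result of that paper. Also, $\cC$ can be an arbitrarily small fraction of the graph even when $\tau>1$. So for $K\ge3$ the benchmark near the threshold has to be $1-1/K$ in place of $1/2$.

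\section{Algorithm}

Let $\sigma(u,v)$ be the number of shortest paths from $u$ to $v$, with $\sigma(u,u)=1$.

\begin{definition}
For $u,v\in\cC$, the \textbf{geodesic rank} of $v$ as seen from $u$ is
\[
R(u,v)=\sum_{z\in\cC}\Big[1\{d_G(u,z)<d_G(u,v)\}+1\{d_G(u,z)=d_G(u,v)\}\frac{\sigma(u,z)}{\sigma(u,z)+\sigma(u,v)}\Big].
\]
\end{definition}

The summand is the proportion of the geodesics from $u$ to the set $\{v,z\}$ that end at $z$, or $1/2$ if $z=v$. The algorithm is as follows.
\begin{enumerate}
\item Find $\cC$, and compute $d_G$ and $\sigma$ on it.
\item Form $R$ and center its columns: $\bar R=JR$.
\item Let $V$ be the $N\times(K-1)$ matrix of leading right singular vectors of $\bar R$.
\item Put the vertices with a positive entry in the first column of $V$ in one class, and all other vertices in a second class.
\item (In place of 4.) Scale the rows of $V$ to unit length, as in \cite{NJW}, and take a partition minimizing the $K$-means criterion. Classify vertices outside $\cC$ arbitrarily.
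\end{enumerate}
We make three observations.
\begin{itemize}
\item[(a)] One breadth-first search from $u$ gives both $d_G(u,\cdot)$ and $\sigma(u,\cdot)$ \cite{Br}. Step 4 uses no parameter of the model, not even $K$.
\item[(b)] Ranks are classical in multidimensional scaling \cite{K}. Our reason for them is different. Each vertex has a growth factor $W_v$ that is unrelated to its type. It affects distances by order one, whereas the types affect their means by order $n^{\theta-1}$.
\item[(c)] With ties broken as above, we shall see that $z$ precedes $v$ with limiting probability $W_z/(W_z+W_v)$, whatever the value of $W_u$. Centering the columns therefore removes the effect of the growth factors.
\end{itemize}

\section{Theoretical Results}

We begin with the symmetric model.

\begin{theorem}\label{th:main}
In the symmetric model, suppose that
\begin{equation}\label{eq:KS}
(p-q)^2>K(p+(K-1)q).
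\end{equation}
Then there is $c>0$ such that the output $\hat c$ of Step 4 satisfies
\[
\Pb\big[\err(\hat c)\le1-1/K-c\big]\to1 .
\]
If $\tau>33K+1$, the output of Step 5 satisfies $\err(\hat c)\le33/(\tau-1)+o_{\Pb}(1)$.
\end{theorem}

\noindent\textbf{Notes.}
\begin{enumerate}
\item Condition \eqref{eq:KS} is $\tau>1$, the hypothesis of \cite{BB}. For $K=2$ it is necessary \cite{MNS1}.
\item Faster algorithms reach the same threshold \cite{AS}. What is new is that it is reached from untruncated geodesics in a fixed dimension. We make no claim about $K$-means close to the threshold.
\end{enumerate}

The remaining results hold under the following conditions.
\begin{itemize}
\item[(A1)] Some power of $M$ is positive, $\lambda>0$, and for some $m\ge1$ we have $\lambda_2=\dots=\lambda_{m+1}$ and $|\lambda_k|<\lambda$ for $k>m+1$.
\item[(A2)] Every row of $M$ sums to $\alpha$, so that $\phi_1\equiv1$.
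\item[(A3)] $\tau>1$.
\end{itemize}
Then $1/2<\theta<1$. These conditions include the models of the conjecture in \cite{BB}, which asks for $\lambda_K>0$ and $\lambda_K^2>\lambda_1$. Put $\phi=(\phi_2,\dots,\phi_{m+1})$. Call a unit vector $\xi\in\R^{\cC}$ \emph{informative} if $|\sum_v\xi_v\phi(c_v)|\ge c\sqrt n$, with $c>0$ independent of $n$.

\begin{theorem}\label{th:gen}
Under (A1)--(A3), whp the $m$ largest singular values of $\bar R$ are of order $n^{1+\theta}$ and are at least $1+c$ times the next one. Every unit vector in the span of their right singular vectors is informative.
\end{theorem}

For the matrix \eqref{eq:Dbar} we order eigenvectors by the absolute value of the eigenvalue, as in \cite{BB}. Their algorithm uses the embedding with $d=K$ below.

\begin{theorem}\label{th:cap}
Assume (A1)--(A3). Let $\ell_0=\lfloor\kappa\log_\alpha n\rfloor$ with $0<\kappa<1$. Fix $d\ge2$ and put
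\[
\kappa_d=\frac{d-1}{d-\theta}.
\]
\begin{itemize}
\item[(i)] If $\kappa<\kappa_d$, then whp one of the $d$ leading eigenvectors of $\bar D$ is informative.
\item[(ii)] If $\kappa>\kappa_d$, embed $\cC$ by these $d$ eigenvectors. In every partition cut out by a bounded number of hyperplanes, in particular in the $K$-means partition, each class $Q$ contains $\pi_a|Q|+o_{\Pb}(n)$ vertices of type $a$.
\item[(iii)] If $\kappa<\kappa_2$, in particular if $\kappa\le2/3$, Theorem \ref{th:main} also holds with $V$ formed from eigenvectors $2,\dots,K$ of $\bar D$.
\end{itemize}
\end{theorem}

The analysis has two parts.
\begin{itemize}
\item[I.] We approximate the matrices $1\{d_G>s\}$ in operator norm by an explicit kernel. The telescoping expansion and the trace method come from \cite{M,BLM}. The interpolation in $s$ is in the spirit of the Chen--Stein method \cite{C}. Counting a closed walk in both directions is a device from norm bounds for graph matrices \cite{AMP}.
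\item[II.] We find the leading singular vectors of the resulting kernel matrices and apply perturbation theory.
\end{itemize}

A path will mean a self-avoiding path in the complete graph, and $A_P=\prod_{e\in P}A_e$. For real $s$ and integer $j$ let $\zeta_s(j)=\min\{1,(s-j+1)_+\}$. Define
\[
S_s(u,v)=\prod_{P\text{ from }u\text{ to }v}\big(1-\zeta_s(|P|)A_P\big),\qquad
\mu(s)=\frac1n\sum_{j\in\mathbb Z}\zeta_s(j)\alpha^j,\qquad
\beta(s)=\frac1n\sum_{j\in\mathbb Z}\zeta_s(j)\lambda^j .
\]
For an integer $t$ and $t-1\le s\le t$ we have
\begin{equation}\label{eq:S}
S_s(u,v)=1\{d_G(u,v)>t\}+1\{d_G(u,v)=t\}(t-s)^{\sigma(u,v)} .
\end{equation}
The result of Part I is the following.

\begin{theorem}\label{th:approx}
Assume (A1)--(A3) and let $0<\kappa\le1$. With $W_v>0$ and $X_v\in\R^m$ as defined in \eqref{eq:WX} below, put
\[
\bS_s(u,v)=e^{-\mu(s)W_uW_v}\big(1-\beta(s)\ip{X_u}{X_v}\big),\qquad u,v\in\cC .
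\]
There is $\varepsilon>0$ such that whp $\|S_s-\bS_s\|\le n^{\kappa\theta-\varepsilon}$ for all $s\le\kappa\log_\alpha n$. If $\kappa=1$, this holds for all real $s$.
\end{theorem}

The exponential factor is the familiar limit law for the distance between one pair of vertices; see \cite{HHM,LJ}. We need it for the whole matrix, with an error smaller than the second factor's contribution.

\subsection{A Branching Process Result}

Consider the branching process in which the root $o$ has type drawn from $\pi$, and a particle of type $a$ has $\mathrm{Poisson}(M_{ab})$ children of type $b$. Let $\cT$ be the tree without its types and $\cT_t$ its $t$th generation. Put
\[
W=\lim_t\alpha^{-t}|\cT_t|,\qquad X=\lim_t\lambda^{-t}\sum_{z\in\cT_t}\phi(c_z),\qquad U=XW^{-\theta}1\{W>0\}.
\]
Both sequences are martingales. The first is bounded in every $L^p$, and $W>0$ almost surely on survival \cite{AN}. The $t$th increment of the second has mean square $m\tau^{-t}$, so
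\begin{equation}\label{eq:var}
\E|X-\phi(c_o)|^2=m/(\tau-1).
\end{equation}

\begin{lemma}\label{lem:bp}
(a) $\cT$ is independent of $c_o$. Also $\E[X|\cT]=0$, $\E[X\phi(c_o)^T|\cT]=WI$, and $\E[XX^T|\cT]$ is a multiple of $I$.
(b) $\E|U|^2<\infty$.
(c) Given survival and $c_o$, neither $W$ nor $\ip eX$, for $e\ne0$, has an atom.
\end{lemma}

\begin{proof}
By (A2), given $\cT$ the types form a stationary reversible Markov chain on the tree with transition matrix $M/\alpha$. Hence $\E[\phi(c_y)\phi(c_z)^T|\cT]=(\lambda/\alpha)^{\operatorname{dist}(y,z)}I$, which gives (a).

Let $W_z$ be the limit $W$ for the subtree at $z$. Group pairs of particles by their last common ancestor, and use $\sum_{z\in\cT_j}W_z=\alpha^jW$. On survival this gives
\[
\E[|U|^2\,|\,\cT]\le mW^{-2\theta}\sum_j\lambda^{-2j}\sum_{z\in\cT_j}W_z^2
=m\sum_j\Big(\sum_{z\in\cT_j}W_z\Big)^{-2\theta}\sum_{z\in\cT_j}W_z^2 .
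\]
Let $N_j$ be the number of $z\in\cT_j$ with $W_z>0$. Given $N_j$, these $W_z$ are independent and identically distributed with mean at least one. Their sum is below $N_j/2$ with probability at most $e^{-cN_j}$, and then the $j$th term is at most $N_j$. So the $j$th term has conditional mean $O(N_j^{1-2\theta})$. Given survival, $(N_j)$ is a Galton--Watson process whose offspring number $\xi$ is at least one and is not identically one. By convexity, $\E N_j^{1-2\theta}\le(\E\xi^{1-2\theta})^j$. This is summable, which proves (b).

Let $Y$ be $W$ or $\ip eX$. Suppose that $Y$ is constant given survival and $c_o=a$. Comparing roots with one and with two surviving children shows that $Y=0$ for every root type $b$ with $B_{ab}>0$, and hence for all root types. This contradicts the value of $\E[Y|c_o]$. Now condition on the surviving particles of generation $j$ and their types. Then $Y$ is a multiple of a sum of $N_j$ independent variables, each with one of $K$ nondegenerate laws. By the Kolmogorov--Rogozin inequality \cite{R}, the atoms of such a sum have mass $O(N_j^{-1/2})$. Since $N_j\to\infty$, (c) follows.
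\end{proof}

\subsection{Neighborhood Exploration and Path Counts}

We condition on the types and assume, as holds whp, that each block has size $n\pi_a+O(\sqrt n\log n)$. Then
\begin{equation}\label{eq:row}
\sum_zp_{yz}\phi_k(c_z)=\lambda_k\phi_k(c_y)+\tO(n^{-1/2}).
\end{equation}
Set
\[
\delta=\tfrac1{10}\min\{\kappa(\theta-\tfrac12),1-\theta\},\qquad L=\lfloor\log_\alpha n\rfloor,\qquad g=\lceil\delta L\rceil,\qquad g'=\lceil\delta^2L\rceil .
\]
Let $\Gamma_t(u)$ be the set of vertices at distance $t$ from $u$. Let $r(u)$ be the least $t$ with $|\Gamma_t(u)|\ge\log^2n$. Measuring lengths from $r(u)$ lets us treat all vertices of $\cC$, including those whose neighborhoods are slow to start growing.

\begin{lemma}\label{lem:grow}
There is $C_0$ such that whp $r(u)<\infty$ exactly when $u\in\cC$, and for all $u,v\in\cC$ and $0\le a\le L-g$,
\[
r(u)\le C_0\log n,\qquad\tfrac12\le\frac{|\Gamma_{r(u)+a}(u)|}{\alpha^a\log^2n}\le C_0,\qquad d_G(u,v)\le r(u)+r(v)+L .
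\]
\end{lemma}

\begin{proof}
By \cite[Section 3]{BJR}, whp $\cC$ has linear size and diameter $O(\log n)$, and all other components have size $O(\log n)$. This gives the claims about $r(u)$.

Given the exploration up to a sphere of size $y$, the size of the next sphere is a sum of independent indicators. Its mean is $\alpha y(1+\tO(n^{-\delta}))$ as long as $\tO(n^{1-\delta})$ vertices have been found. By Chernoff's bound, it is within $C(\sqrt{y\log n}+\log n)$ of its mean except with probability $n^{-5}$. From radius $r(u)$ on, the relative errors sum to $o(1)$, which gives the growth estimate.

The same bound and (A1) show that, a bounded number of steps after $r(u)$, every type makes up a constant fraction of each sphere. Explore $u$ and $v$ up to $a=\lfloor(L-1)/2\rfloor$. If the two balls are disjoint, the pairs between their outer spheres are unexamined. One of these pairs is an edge except with probability $\exp(-c\log^4n)$.
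\end{proof}

Call $u$ \emph{regular} if $r(u)\le C_0\log n$ and $|\Gamma_{r(u)}(u)|\le C_0\log^2n$. In moment computations, vectors and matrices are indexed by the regular vertices. Whp these are the vertices of $\cC$.

To \emph{expose} a regular vertex $u$ is to reveal every pair containing a vertex at distance less than $r(u)$ from $u$. The edges found form a connected graph $\cE(u)$ with $\tO(1)$ vertices. The first $r(u)$ edges of any path of $G_n$ from $u$ belong to $\cE(u)$. Unrevealed pairs keep their original independent laws.

A \emph{configuration} consists of a bounded number of regular vertices, called terminals, and a bounded number of paths of length $O(\log n)$. We require that the union $H$ of the paths and of the graphs $\cE(u)$ of the terminals be connected. Let $\cE$ be the union of these graphs $\cE(u)$, and call the edges of $H$ outside $\cE$ \emph{free}. The \emph{weight} of the configuration is the product of $p_e$ over the free edges. For a connected $H'\subseteq H$ put
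\[
\Phi(H')=f(H')-L\rho(H'),
\]
where $f$ counts free edges and $\rho=\#\text{edges}-\#\text{vertices}+1$ is the cycle rank.

\begin{lemma}\label{lem:count}
For $x\ge0$, the expected total weight of the configurations with $\Phi(H)\le x$ is $\tO(n\alpha^x)$. This also holds when there are no terminals.
\end{lemma}

\begin{proof}
Fix $t$ distinct terminals and expose them together. Stop if the number of vertices found shows that one of them is not regular. Only $\tO(1)$ pairs are examined whose two ends have both been found already, where terminals count as found. So the probability that $h$ such pairs are edges is at most $(\log^Cn/n)^h$.

Given $\cE$, the $f$ free edges of $H$ form a forest growing out of the vertices of $\cE$, together with $j$ further edges. The forest has at most $2j+O(1)$ leaves. It is thus a union of that many paths, each with $\tO(1)$ choices of starting point and length. By \eqref{eq:row}, summing over its new vertices contributes at most $2\alpha^f$. Each further edge has $\tO(1)$ positions and weight $O(1/n)$. Given $H$, a path is determined by its ends and by which of the $\rho$ edges outside a spanning tree it uses.

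Since $\rho=h+j-t+1$ and there are $O(n^t)$ choices of terminals, the expected weight for given $f$ and $\rho$ is at most $n^{1-\rho}\alpha^f(\log n)^{C(1+\rho)}$. As $f=O(\log n)$, the terms with $\rho$ above a large constant are negligible. For the others use $\alpha^fn^{-\rho}\le\alpha^{\Phi}$. If there are no terminals, let $\cE$ be one vertex of $H$.
\end{proof}

Given the exposure, consider a product over the edges of the paths of factors $A_e$ and boundedly many factors $|A_e-p_e|$. Its expectation is at most a constant times the weight. So Lemma \ref{lem:count} reduces moment bounds to bounds on $\Phi$. For these we use three rules. In the first two, $P$ is a path with at most $L$ free edges that starts in $H'$.
\begin{itemize}
\item[(R1)] If $P$ also ends in $H'$, adding it does not increase $\Phi$, because it either adds no edge or raises $\rho$.
\item[(R2)] Hence adding $P$ increases $\Phi$ by at most the number of its free edges after its last visit to $H'$.
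\item[(R3)] Adding a graph $\cE(u)$ that meets $H'$ does not increase $\Phi$.
\end{itemize}

Put $a_i=g+(i-1)g'$ for $i\ge1$. On a path from $u$ of length $r(u)+a$, with $a\le L$, call the edge in position $r(u)+a_i$ \emph{special} for each $a_i\le a$. There are boundedly many special edges. Let $\chi_P$ be $A_P$ with $A_e$ replaced by $A_e-p_e$ on special edges. If $P_i'$ and $P_i''$ are the parts of $P$ before and after the $i$th special edge $e_i$, then
\begin{equation}\label{eq:tel}
A_P=\chi_P+\sum_i\chi_{P_i'}\,p_{e_i}\,A_{P_i''}.
\end{equation}
Summing over the paths from $u$ of length $r(u)+a$, define
\[
Z_a^k(u)=\sum_PA_P\,\phi_k(c_{\mathrm{end}(P)}),\qquad\bar Z_a^k(u)=\sum_P\chi_P\,\phi_k(c_{\mathrm{end}(P)}).
\]
Note that $\bar Z_a^k=Z_a^k$ for $a<g$. Write $\|F\|_n^2=n^{-1}\sum_u|F(u)|^2$.

\begin{lemma}\label{lem:Z}
Whp the following hold for all $k$ and $0\le a\le L$.
\begin{itemize}
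\item[(a)] $\|Z_a^k\|_n=\tO(\alpha^a)$, $\max_uZ_a^1(u)\le n^{o(1)}\alpha^a$, and $\max_{u,v\in\cC}\sigma(u,v)\le n^{o(1)}$.
\item[(b)] $\|Z_{a+1}^k-\lambda_kZ_a^k\|_n=\tO(\alpha^{a/2})$ if $a<L$.
\item[(c)] $\|\bar Z_a^k\|_n=\tO(\alpha^{(a+g')/2})$ if $a\ge g$.
\item[(d)] $\|Z_a^1-\sum_{i:a_i\le a}\alpha^{a-a_i+1}\bar Z_{a_i-1}^1\|_n=\tO(\alpha^{(a+g')/2})$ if $a\ge g$.
\end{itemize}
\end{lemma}

\begin{proof}
We bound moments by Lemma \ref{lem:count} and apply Markov's inequality.

(a) Any $j$ paths counted by $Z_a^1(u)$ have $\Phi\le ja$. Any $j$ paths of $G_n$ from $u$ to $v$ of length at most $r(u)+r(v)+L$ have $\Phi\le L$, by (R1). Take $j=2$ for the first claim and $j$ arbitrarily large for the others.

(b) Write the last factor of $A_P$ as $p_e+(A_e-p_e)$. By \eqref{eq:row}, the first part sums to $\lambda_kZ_a^k+\tO(n^{-1/2})Z_a^1$, and $\alpha^an^{-1/2}\le\alpha^{a/2}$. In the square of the second part, a pair $P,P'$ has conditional mean zero unless the last edge of $P'$ meets $P\cup\cE(u)$. In that case $\Phi\le a+2$ by (R2).

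(c) A pair $P,P'$ has conditional mean zero unless the last special edge of $P'$ meets $P\cup\cE(u)$. In that case $\Phi\le a+g'$.

(d) Sum \eqref{eq:tel} over $P$. The term $\bar Z_a^1$ is covered by (c). In the $i$th term, drop the requirement that $P_i'$ and $P_i''$ be disjoint. Intersecting pairs form configurations and carry an extra factor $O(1/n)$, so the change has norm $\tO(\alpha^a/n)$. By \eqref{eq:B}, what results is
\[
\sum_k\lambda_k\bar Z_{a_i-1}^k(u)\,T^k_{a-a_i},\qquad T_b^k=\frac1n\sum_{|P|=b}A_P\,\phi_k(c_{\mathrm{start}(P)}).
\]
By \eqref{eq:row}, $\E T_b^k=\alpha^b(1\{k=1\}+\tO(n^{-1/2}))$. Only pairs of paths sharing an edge contribute to the variance, which is therefore $\tO(\alpha^{2b}/n)$. Since $\|\bar Z_{a_i-1}^k\|_n=\tO(\alpha^{a_i})$, replacing $T_b^k$ by $\alpha^b1\{k=1\}$ costs $\tO(\alpha^an^{-1/2})$.
\end{proof}

We can now define the quantities in Theorem \ref{th:approx}:
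\begin{equation}\label{eq:WX}
w=\alpha^{g-L}Z^1_{L-g},\qquad x=\lambda^{-g}(Z_g^2,\dots,Z_g^{m+1}),\qquad W_u=\alpha^{-r(u)}w_u,\qquad X_u=\lambda^{-r(u)}x_u .
\end{equation}
Also put $U_u=X_u/W_u^\theta=x_u/w_u^\theta$. By Lemmas \ref{lem:grow} and \ref{lem:Z}(a), whp for all $u\in\cC$,
\begin{equation}\label{eq:sup}
\tfrac12\log^2n\le w_u\le n^{o(1)},\qquad W_u\ge n^{-C},\qquad|U_u|\le|x_u|\le n^{o(1)}(\alpha/\lambda)^g\le n^\delta .
\end{equation}
Denote the coordinates of $x$ by $x^2,\dots,x^{m+1}$, and set $x^k=0$ for $k>m+1$. Summing Lemma \ref{lem:Z}(b), and using $\lambda>\sqrt\alpha$, we get
\begin{align}
\|Z_a^1-\alpha^aw\|_n&=\tO(\alpha^{a/2})\ \ (a\le L-g),&\|Z_a^1-\alpha^aw\|_n&=\tO(\alpha^{(a+g)/2})\ \ (a\le L),\label{eq:Z1}\\
\|Z_a^k\|_n&=\tO(\lambda^a)\ \ (k\ge2),&\|Z_a^k-\lambda^ax^k\|_n&\le\lambda^an^{-\varepsilon}\ \ (k\ge2,\ a\ge g-1).\label{eq:Zk}
\end{align}

\begin{lemma}\label{lem:lln}
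Let $F(a,W,X)$ be continuous on $[K]\times(0,\infty)\times\R^m$, with $|F|\le C(1+W^C+|X|^2+|X|^2W^{-2\theta})$. Then in probability
\[
\frac1n\sum_{v\in\cC}F(c_v,W_v,X_v)\to\E[F(c_o,W,X);W>0].
\]
\end{lemma}

\begin{proof}
Let $w^0=\alpha^{-g}Z_g^1$, and define $W^0,U^0$ with $w^0$ in place of $w$. The bounds \eqref{eq:sup} hold for these too. By \eqref{eq:Z1}, $\|w-w^0\|_n=\tO(\alpha^{-g/2})$. Hence all empirical moments of $W_v-W_v^0$ tend to zero, and $\|U-U^0\|_n\le n^{o(1)}\tau^{-g/2}$. So we may replace $W_v$ by $W_v^0$.

The pair $(W_v^0,X_v)$ depends on the ball of radius $r(v)+g$, which has $\tO(n^\delta)$ vertices. Couple binomial and Poisson offspring numbers one vertex at a time. Up to this size, the explorations from two uniformly chosen vertices then agree with two independent branching processes, except with probability $\tO(n^{\delta-1/2})$. On the tree, $(W^0,X_v)$ is the value of the two martingales at time $r+g$, and $\{r<\infty\}$ differs from survival by an event of probability $o(1)$. Chebyshev's inequality gives the claim for bounded $F$.

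It remains to check uniform integrability. By \eqref{eq:sup}, failure of the coupling contributes $o(1)$. We may therefore work on the tree, on the event that the growth estimate of Lemma \ref{lem:grow} holds for $a\le g$. Doob's inequality handles the powers of $W^0$ and $|X_v|^2$. For $U^0$, let $w^\infty=\alpha^rW$ and $x^\infty=\lambda^rX$. Given the first $r+g$ generations,
\[
\E|x^\infty-x|^2=\tO(\tau^{-g}),\qquad\Pb(w^\infty>2w^0)=\tO(\alpha^{-g}).
\]
If $w^\infty\le2w^0$, then $|U^0|\le2|U|+|x^\infty-x|$. In the other case we use $|U^0|=\tO((\alpha/\lambda)^g)$, which contributes $\tO(\tau^{-g})$ to the second moment. Lemma \ref{lem:bp}(b) finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:approx}}

Work with the shifted matrices $\tilde S_s(u,v)=S_{s+r(u)+r(v)}(u,v)$. Since $\mu(s+1)=\alpha\mu(s)$ and $\beta(s+1)=\lambda\beta(s)$, the same shift turns $\bS$ into
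\[
\tilde\bS_s(u,v)=e^{-\mu(s)w_uw_v}\big(1-\beta(s)\ip{x_u}{x_v}\big).
\]
Let $2g<\ell\le L$ and $\ell-1<s<\ell$. In this subsection $\sum_P$ runs over the paths from $u$ to $v$ of length $r(u)+r(v)+\ell$. The special edges of such a path are those in positions $r(u)+a_i$ with $a_i\le\ell$. Let $\tilde S_s^P\in[0,1]$ be the product defining $\tilde S_s(u,v)$ with the factor of $P$ left out. Then
\begin{equation}\label{eq:der}
-\frac{d}{ds}\tilde S_s(u,v)=\sum_PA_P\tilde S_s^P=\sum_P(A_P-\chi_P)\tilde S_s^P+\Xi_s(u,v),\qquad\Xi_s(u,v)=\sum_P\chi_P\tilde S_s^P .
\end{equation}
The next two lemmas deal with the two terms.

\begin{lemma}\label{lem:mean}
Whp, for all $2g<\ell\le L$, the matrices with entries $\sum_P(A_P-\chi_P)$ and $n^{-1}(\alpha^\ell w_uw_v+\lambda^\ell\ip{x_u}{x_v})$ differ by at most $\tO(\alpha^{\ell/2+g})+\lambda^\ell n^{-\varepsilon}$ in Frobenius norm.
\end{lemma}

\begin{proof}
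Apply \eqref{eq:tel} and drop the requirement that the two pieces be disjoint. By Lemma \ref{lem:count}, the change has expected squared Frobenius norm $n^{-2}\tO(n\alpha^{2\ell})=\tO(\alpha^\ell)$. By \eqref{eq:B} we obtain
\[
\frac1n\sum_i\sum_k\lambda_k\bar Z_{a_i-1}^k(u)\,Z_{\ell-a_i}^k(v).
\]
A matrix with entries $n^{-1}F(u)F'(v)$ has Frobenius norm $\|F\|_n\|F'\|_n$.

First take $k=1$. For every $i$ we have $\|\bar Z^1_{a_i-1}\|_n=\tO(\alpha^{(a_i+g)/2})$. So by \eqref{eq:Z1} we may replace $Z^1_{\ell-a_i}$ by $\alpha^{\ell-a_i}w$ at cost $\tO(\alpha^{\ell/2+g})$. At the same cost, Lemma \ref{lem:Z}(d) and \eqref{eq:Z1} turn the sum over $i$ into $n^{-1}\alpha^\ell w_uw_v$.

Now take $k\ge2$. By \eqref{eq:Zk}, the terms with $i=1$ give $n^{-1}\lambda^\ell\ip{x_u}{x_v}$ with error $\lambda^\ell n^{-\varepsilon}$. A term with $i\ge2$ has norm
\[
\tO\big(\alpha^{(a_i+g')/2}\lambda^{\ell-a_i}\big)\le\tO\big(\lambda^\ell n^{-\delta(\theta-1/2)+\delta^2/2}\big)\le\lambda^\ell n^{-\varepsilon}.\qedhere
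\]
\end{proof}

\begin{lemma}\label{lem:noise}
$\E\|\Xi_s\|=\tO(\alpha^{\ell/2}n^\delta)$, uniformly in $s$.
\end{lemma}

\begin{proof}
Fix an integer $k\ge1/\delta$. It suffices to show that
\begin{equation}\label{eq:trace}
\E\operatorname{tr}(\Xi_s\Xi_s^T)^k=\tO\big(n\alpha^{k(\ell+g+1)}\big).
\end{equation}
The trace is a sum of products $\prod_j\chi_{P_j}\tilde S_s^{P_j}$. The sum runs over terminals $u_1,\dots,u_{2k},u_{2k+1}=u_1$ and paths $P_j$ joining $u_j$ and $u_{j+1}$. Expose the terminals. The product vanishes unless the first $r(u_j)$ and the last $r(u_{j+1})$ edges of each $P_j$ lie in $\cE$. So each $P_j$ has at most $\ell$ free edges.

\emph{Cancellation.} Let $\mathcal I$ be the set of special edges that have no end in $\cE$ and lie on only one of the $P_j$. Integrate over $(A_e)_{e\in\mathcal I}$ with all other pairs fixed. This produces $\prod_{e\in\mathcal I}p_e(1-p_e)$ times the mixed difference of $\prod_j\tilde S_s^{P_j}$ in these variables. The mixed difference is at most $2^{|\mathcal I|}=O(1)$ in absolute value. It vanishes unless the product depends on every one of these variables.

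Thus each $e\in\mathcal I$ needs a \emph{witness}. This is an index $j$ and a path $Q\ne P_j$ that joins $u_j$ and $u_{j+1}$, contains $e$, is no longer than $P_j$, and has all its edges outside $\mathcal I$ present. Since $\mathcal I$ does not meet $\cE$, the first $r(u_j)$ and last $r(u_{j+1})$ edges of $Q$ lie in $\cE$. So $Q$ also has at most $\ell$ free edges.

Take a union bound over one witness for each $e\in\mathcal I$. The conditional expectation is then at most a constant times the total weight of the configurations formed by the terminals, the $P_j$ and the witnesses. By Lemma \ref{lem:count}, \eqref{eq:trace} follows if each of them has $\Phi(H)\le k(\ell+g+1)$.

\emph{Counting in both directions.} Let $\Theta_j$ be the union of $P_j$ and the witnesses with index $j$. List the pieces of $H$ as
\[
\cE(u_1),\ \Theta_1,\ \cE(u_2),\ \Theta_2,\ \dots,\ \Theta_{2k},\ \cE(u_{2k+1}).
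\]
Let $H_j^-$ and $H_j^+$ be the unions of the pieces before and after $\Theta_j$. Put $\Phi_j^\pm=\Phi(H_j^\pm\cup\Theta_j)-\Phi(H_j^\pm)$. By (R3), $\Phi(H)\le\sum_j\Phi_j^-$ and $\Phi(H)\le\sum_j\Phi_j^+$. It therefore suffices to prove
\begin{equation}\label{eq:two}
\Phi_j^-+\Phi_j^+\le\ell+g+1 .
\end{equation}

Orient $P=P_j$ and its witnesses from $u_j$ to $u_{j+1}$. For a vertex $y$ of $P$, let $f_<(y)$ and $f_>(y)$ count the free edges of $P$ before and after $y$. Call $y$ \emph{forward} if $\Phi_j^-\le f_>(y)$, and \emph{backward} if $\Phi_j^+\le f_<(y)$. Let $y_0$ be the last vertex of $P$ in $H_j^-$. By (R2), adding $P$ to $H_j^-$ increases $\Phi$ by at most $f_>(y_0)$. By (R1), adding witnesses afterwards does not increase it. So every vertex of $P$ up to $y_0$ is forward. Likewise, every vertex from the first visit of $P$ to $H_j^+$ onward is backward.

\emph{Claim: a vertex $y$ of $P$ that lies in $H_j^-\cup H_j^+$, or on a witness with index $j$, is forward or backward.}

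We may assume that $y$ comes strictly after $y_0$ and strictly before the first visit to $H_j^+$. Then $y$ lies on a witness $Q\ne P$. Split the two paths at $y$ into $P_<,P_>$ and $Q_<,Q_>$. By symmetry assume $Q_>\ne P_>$. We show that $y$ is forward.

In $H_j^-\cup P$, the part of $P$ after $y_0$ is a pendant path. So $P_>$ is the only path in this graph from $y$ to $u_{j+1}$, and adding $Q_>$ raises $\rho$. If $Q_<$ also has an edge outside $H_j^-\cup P$, then adding $Q$ raises $\rho$ by at least two, and $\Phi_j^-\le2\ell-2L\le0$. Otherwise $Q_<$ contains the part of $P$ from $y_0$ to $y$. Then $Q_>$ has at most $L-f_>(y_0)+f_>(y)$ free edges, and
\[
\Phi_j^-\le f_>(y_0)+\big(L-f_>(y_0)+f_>(y)\big)-L=f_>(y).
\]
This proves the claim.

Every special edge of $P$ meets $\cE$, or lies on another $P_i$, or lies on a witness. So it has an end to which the claim applies. Mark one such end for each special edge, and mark $u_j$ and $u_{j+1}$. Consecutive marked vertices are separated by at most $g+1$ free edges. The first marked vertex is forward and the last is backward. Hence there are equal or consecutive marked vertices $y,y'$, in this order, with $y$ forward and $y'$ backward. Then $\Phi_j^-+\Phi_j^+\le f_>(y)+f_<(y')\le\ell+g+1$, which is \eqref{eq:two}.
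\end{proof}

\begin{proof}[Proof of Theorem \ref{th:approx}]
Let $\Delta_s=\tilde S_s-\tilde\bS_s$. Split rows and columns according to the value of $r(\cdot)$. This divides $S_s-\bS_s$ into $O(\log^2n)$ blocks, each a submatrix of some $\Delta_{s'}$ with $s'\le s$. So it suffices to bound $\Delta_s$.

For $s\ge L$, Lemma \ref{lem:grow} gives $\tilde S_s=0$, and \eqref{eq:sup} gives $\|\tilde\bS_s\|\le1$.

For $s\le2g$, we have $\|\tilde\bS_s-\one\one^T\|_F\le n^{3\delta}$. The matrix $\one\one^T-\tilde S_s$ is nonnegative and is dominated by $1\{d_G(u,v)\le r(u)+r(v)+2g\}$. By Lemma \ref{lem:count}, the $2k$th power of the latter has expected trace $\tO(n\alpha^{4kg})$. Taking $k$ large gives $\|\Delta_s\|\le2n^{3\delta}$ for all such $s$, whp.

Now let $2g<s\le\min\{L,\kappa\log_\alpha n\}$. In the first term on the right of \eqref{eq:der}, replace $\tilde S_s^P$ by $\tilde S_s$. These differ only if $A_P=1$, and then $A_P-\chi_P=O(1/n)$. By Lemma \ref{lem:count}, the change has Frobenius norm $\tO(\alpha^{\ell/2})$. Next apply Lemma \ref{lem:mean}, noting that entrywise multiplication by $\tilde S_s$ does not increase Frobenius norms. Write $xx^T$ for the matrix $(\ip{x_u}{x_v})$. Since $\mu'(s)=\alpha^\ell/n$ and $\beta'(s)=\lambda^\ell/n$, Lemma \ref{lem:noise} and Markov's inequality give, whp,
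\[
-\tilde S_s'=(\mu'ww^T+\beta'xx^T)\circ\tilde S_s+E_s,\qquad\int\|E_s\|\,ds\le n^{\kappa\theta-\varepsilon}.
\]
Subtracting the derivative of $\tilde\bS_s$, we find
\begin{equation}\label{eq:ode}
-\Delta_s'=\mu'ww^T\circ\Delta_s+\beta'xx^T\circ\Delta_s+E_s+\hat E_s .
\end{equation}
Here $|\hat E_s(u,v)|\le\beta\beta'\ip{x_u}{x_v}^2$, so $\int\|\hat E_s\|\,ds=O(n^{2\kappa\theta-1+4\delta})$.

We claim that for $0\le t\le C$, entrywise multiplication by $(e^{-tw_uw_v})$ increases operator norms by a factor $O(\log n)$. The function $1-\exp(-e^y)$ agrees on $(-\infty,\log n]$ with a function $F$ satisfying $\|F\|_2+\|F'\|_2=O(\log n)$. So $\|\hat F\|_1=O(\log n)$. Fourier inversion writes $F(\log t+\log w_u+\log w_v)$ as an integral of products of unimodular row and column factors, against a measure of that mass. This proves the claim. Entrywise multiplication by $xx^T$ increases norms by a factor $O(n^{2\delta})$.

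Solve \eqref{eq:ode} entrywise, using the integrating factor $e^{\mu(s)w_uw_v}$. With suprema over the present range of $s$, we get
\[
\sup\|\Delta_s\|\le C\log n\,\Big(n^{3\delta}+n^{\kappa\theta-1+2\delta}\sup\|\Delta_s\|+n^{\kappa\theta-\varepsilon}+n^{2\kappa\theta-1+4\delta}\Big).
\]
By the choice of $\delta$, the second term can be absorbed on the left, and the others are polynomially smaller than $n^{\kappa\theta}$.
\end{proof}

\subsection{Perturbation of Singular Subspaces}

Part II uses two classical results. Write $s_1\ge s_2\ge\cdots$ for singular values.

\begin{theorem}[Weyl; Wedin \cite{We}]\label{th:wedin}
If $\|T-T'\|\le\eta$, then $|s_j(T)-s_j(T')|\le\eta$ for all $j$. If also $s_j(T)-s_{j+1}(T)=\gamma>4\eta$, the projections onto the $j$ leading right singular vectors of $T$ and $T'$ differ by $O(\eta/\gamma)$ in norm.
\end{theorem}

\begin{theorem}[Jentzsch; see \cite{Sch}]\label{th:jentzsch}
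An integral operator on a finite measure space, with a bounded and strictly positive kernel, has $s_1>s_2$. Its leading right singular function can be chosen strictly positive.
\end{theorem}

\subsection{Proofs of Theorems \ref{th:main}--\ref{th:cap}}

For the rank matrix we take $\kappa=1$. The functions $n\mu$ and $n\beta$ do not depend on $n$, and a unit shift of $s$ multiplies them by $\alpha$ and $\alpha^\theta$. Hence
\begin{equation}\label{eq:omega}
\beta(s)=n^{\theta-1}\mu(s)^\theta\,\omega\big(\log_\alpha n+\log_\alpha\mu(s)\big)
\end{equation}
for a fixed positive Lipschitz function $\omega$ of period one. It suffices to argue along subsequences on which $\log_\alpha n$ converges modulo one, say to $\varpi$. The limits below are continuous in $\varpi$, so the constants can be chosen independently of it. Define
\[
\Upsilon(y_1,y_2,y_3)=\int_0^\infty\omega\big(\varpi+\log_\alpha(y/y_1)\big)\,(yy_2)^\theta e^{-yy_2}\,y_3e^{-yy_3}\,dy
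\]
and $\bar\Upsilon(y_1,y_2)=\E[\Upsilon(y_1,y_2,W)\,|\,W>0]$. Both functions are strictly positive and bounded. They are Lipschitz in $\varpi$ and in the logarithms of their arguments.

\begin{lemma}\label{lem:rank}
Let $T(u,v)=n^{-1}\ip{U_u}{U_v}\bar\Upsilon(W_u,W_v)$. Then $\|n^{-\theta}N^{-1}\bar R+T\|\to0$ in probability.
\end{lemma}

\begin{proof}
Put $\psi_u(s)=1-N^{-1}\sum_zS_s(u,z)$, and define $\psi_u^0(s)$ in the same way from $\bS_s$. By \eqref{eq:S}, the summand in the definition of $R(u,v)$ equals $\int S_s(u,v)(-S_s'(u,z))\,ds$. Thus
\[
N^{-1}R=\int\operatorname{diag}(\psi'(s))\,S_s\,ds .
\]
Here $0\le\psi_u'\le\max\sigma\le n^{o(1)}$, and $\psi'$ vanishes outside $[-1,C\log n]$. By Theorem \ref{th:approx}, we may replace $S_s$ by $\bS_s$ at cost $o(n^\theta)$ in norm.

Integrating by parts gives $-\int\operatorname{diag}(\psi(s))\bS_s'\,ds$. Theorem \ref{th:approx} shows that $\psi(s)-\psi^0(s)$ has Euclidean length at most $n^{\theta-\varepsilon}/\sqrt N$. By \eqref{eq:sup} and \eqref{eq:omega},
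\[
|\bS_s'(u,v)|\le C(t^\theta+t^{1+\theta})e^{-t},\qquad t=\mu(s)W_uW_v,
\]
and so $\int\max_{u,v}|\bS_s'(u,v)|\,ds=O(\log n)$. We may therefore replace $\psi$ by $\psi^0$ at cost $o(n^\theta)$ in Frobenius norm. Integrating by parts again, we are left with the entries
\[
\frac1N\sum_z\int\bS_s(u,v)\big(-\bS_s'(u,z)\big)\,ds .
\]
Substitute $y=\mu(s)W_u$ and use \eqref{eq:omega}. After expanding the product and integrating one cross term by parts, the integral equals
\begin{equation}\label{eq:expand}
\frac{W_z}{W_z+W_v}-n^{\theta-1}\ip{U_u}{U_v}\Upsilon(W_u,W_v,W_z)+n^{\theta-1}\ip{U_u}{U_z}\Upsilon(W_u,W_z,W_v)+O(n^{2\theta-2+4\delta}).
\end{equation}
In this formula $\Upsilon$ has $\log_\alpha n$ in place of $\varpi$, which changes it by $o(1)$ uniformly.

The first term does not depend on $u$, so $J$ annihilates it. The last term gives a matrix of norm $o(n^\theta)$. By Lemmas \ref{lem:lln} and \ref{lem:bp}(a),
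\[
\frac1N\sum_z\Upsilon(y_1,y_2,W_z)\to\bar\Upsilon(y_1,y_2),\qquad\frac1N\sum_zU_z\Upsilon(y_1,W_z,y_2)\to0 .
\]
These averages are bounded and equicontinuous, so the convergence is uniform on compact subsets of $(0,\infty)^2$. By Lemma \ref{lem:lln}, the vertices with $W_v$ outside a large compact set contribute arbitrarily little to $n^{-1}\sum_v(1+|U_v|^2)$. Hence the two middle terms of \eqref{eq:expand} give $-n^\theta T$, with Frobenius error $o(n^\theta)$. In the same way, $\E[U|\cT]=0$ gives $\|JT-T\|_F\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gen}]
Let $\nu(\cdot)=m^{-1}\E[|U|^2;W\in\cdot]$, a finite measure on $(0,\infty)$. Let $\bar\Upsilon=\sum_js_jf_j\otimes h_j$ be the singular value decomposition in $L^2(\nu)$. For $s_j>0$, the singular functions are bounded and continuous. By Theorem \ref{th:jentzsch}, $s_1>s_2$ and $h_1>0$.

By Lemmas \ref{lem:bp}(a) and \ref{lem:lln}, the vectors $n^{-1/2}(U_v^ih_j(W_v))_v$ are asymptotically orthonormal, where $i$ runs over the $m$ coordinates. The same holds with $f_j$ in place of $h_j$. Truncating the decomposition after $j_0$ terms changes $T$ by a matrix whose squared Frobenius norm is at most $m^2\sum_{j>j_0}s_j^2+o_{\Pb}(1)$.

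So $T$ has $m$ singular values tending to $s_1$, and the next one tends to $s_2$. Apply Lemma \ref{lem:rank} and Theorem \ref{th:wedin}. This gives the claim about singular values. It also shows that the matrix $V$ of the $m$ leading right singular vectors of $\bar R$ satisfies
\begin{equation}\label{eq:embed}
\sum_v\big|OV_v-n^{-1/2}h_1(W_v)U_v\big|^2\to0
\end{equation}
in probability, for some random orthogonal matrix $O$. Finally, Lemmas \ref{lem:bp}(a) and \ref{lem:lln} give
\[
\frac1n\sum_vh_1(W_v)U_v\phi(c_v)^T\to\E\big[h_1(W)W^{1-\theta};W>0\big]\,I,
\]
and the constant is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Here $m=K-1$. By \eqref{eq:embed} and Lemma \ref{lem:bp}(c), there is a random unit vector $e$ such that the first column of $V$ has the sign of $\ip e{X_v}$ at all but $o_{\Pb}(n)$ vertices of $\cC$. The fraction of the vertices of type $a$ that lie in $\cC$ and have $\ip e{X_v}>0$ tends to
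\[
P_a(e)=\Pb(\ip eX>0\,|\,c_o=a).
\]
The convergence is uniform in $e$, because the sphere is compact and hyperplanes are null given survival.

Let $a$ maximize and $b$ minimize $\ip e{\phi(\cdot)}$. These two values are at least $c$ and at most $-c$. In the branching process, each child copies the type of its parent with probability $\lambda/\alpha$, and otherwise takes a uniform type. Run the processes from root types $a$ and $b$ with the same tree and the same choices. Their limits then satisfy $\ip e{X^{(a)}}\ge\ip e{X^{(b)}}$.

With positive probability the root has exactly $j$ children, all of which copy its type. For a large constant $j$, Chebyshev's inequality shows that $\ip e{X^{(a)}}>0>\ip e{X^{(b)}}$ then has conditional probability at least $1/2$. Hence $P_a(e)-P_b(e)\ge c$, uniformly in $e$. Label the two classes of Step 4 by $a$ and $b$. The fraction classified correctly is $(P_a(e)+1-P_b(e))/K+o_{\Pb}(1)$, which proves the first claim.

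For Step 5 we use the standard $K$-means argument \cite{LR}. The points $t_a=\phi(a)/\sqrt{K-1}$ are unit vectors at mutual distance more than $\sqrt2$. We have $|X/|X|-t_a|\le2|X-\phi(a)|/\sqrt{K-1}$. By \eqref{eq:embed} and \eqref{eq:var}, the normalized and rotated rows have total squared distance at most $4n/(\tau-1)+o_{\Pb}(n)$ from the points $t_{c_v}$. By optimality and the triangle inequality, their assigned centroids have total squared distance at most four times as large.

So at most $32n/(\tau-1)+o_{\Pb}(n)$ vertices have their centroid at distance $1/\sqrt2$ or more from $t_{c_v}$. Also \eqref{eq:var} gives $\Pb(W=0)\le1/(\tau-1)$, which bounds the limiting fraction of vertices outside $\cC$. If $33/(\tau-1)<1/K$, every block has a vertex in neither of these two exceptional sets. Each of the $K$ disjoint balls of radius $1/\sqrt2$ about the $t_a$ then contains exactly one centroid, and all non-exceptional vertices are classified correctly.
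\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cap}]
We have $D\circ D=\sum_{t=0}^{\ell_0-1}(2t+1)S_t$. Apply Theorem \ref{th:approx} with the given $\kappa$. By \eqref{eq:sup}, $\mu(t)W_uW_v\le n^{\kappa-1+o(1)}$, so the exponential can be expanded to a large fixed order $j_0\ge d$. This gives
\[
\ell_0^{-1}\bar D=\sum_{j=1}^{j_0}(-1)^{j+1}\gamma_j\,y_jy_j^T+\gamma_*YY^T+E,\qquad\|E\|=o_{\Pb}(n^{\kappa\theta}).
\]
Here $y_j=n^{-1/2}J(W_v^j)_v$ and $Y=n^{-1/2}J(X_v^T)_v$. The coefficients satisfy $\gamma_j\asymp n^{1-j(1-\kappa)}$ and $\gamma_*\asymp n^{\kappa\theta}$. By Lemmas \ref{lem:bp} and \ref{lem:lln}, the Gram matrix of the $y_j$ has a nonsingular limit, $Y^Ty_j\to0$, and $Y^TY$ tends to a positive multiple of $I$. Note that $1-d(1-\kappa)>\kappa\theta$ exactly when $\kappa>\kappa_d$.

(i) Let $j$ be the largest index with $1-j(1-\kappa)\ge\kappa\theta$, so that $1\le j<d$. Up to an error $o_{\Pb}(n^{\kappa\theta})$, the matrix $\ell_0^{-1}\bar D$ has rank $j+m$, and its nonzero eigenvalues are at least $cn^{\kappa\theta}$ in modulus. By Theorem \ref{th:wedin}, its first $j+1$ eigenvectors lie asymptotically in the span of $y_1,\dots,y_j$ and $Y$. Some unit combination of them is orthogonal to $y_1,\dots,y_j$, and so lies asymptotically in the span of $Y$. Since $n^{-1}\sum_vX_v\phi(c_v)^T\to I$, this combination is informative. Hence so is one of the $j+1$ eigenvectors.

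(ii) Now $\gamma_d$ is polynomially larger than both $\gamma_{d+1}$ and $\gamma_*$. The $d$ leading eigenvectors therefore span asymptotically the same space as $y_1,\dots,y_d$. Up to a rotation and a vanishing mean square error, $\sqrt n$ times the embedding of $v$ is a fixed invertible affine function of $(W_v,\dots,W_v^d)$. A hyperplane corresponds to the zeros of a nonzero polynomial in $W$, a null event given survival by Lemma \ref{lem:bp}(c). By compactness, the convergence in Lemma \ref{lem:lln} is then uniform over the indicators of regions cut out by boundedly many hyperplanes. Since $W$ is independent of $c_o$, the claim follows.

(iii) Here $j=1$ and $\gamma_1/\gamma_*\to\infty$. So eigenvectors $2,\dots,m+1$ span asymptotically the same space as $Y$. Thus \eqref{eq:embed} holds with a constant multiple of $X_v$ in place of $h_1(W_v)U_v$, and the proof of Theorem \ref{th:main} applies unchanged. Finally, $\kappa_2>2/3$ because $\theta>1/2$.
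\end{proof}

\section{Conclusion}

In a sparse block model, the blocks enter the geodesic matrix at a smaller order than the growth factors of the vertices. Classical scaling in $K$ dimensions sees the blocks when distances are capped below the fraction $(K-1)/(K-\theta)$ of their typical value, and loses them at every larger fraction below one. Geodesic ranks remove the effect of the growth factors. They give a spectral method in $K-1$ dimensions that needs no cap and reaches the Kesten--Stigum threshold.

\begin{thebibliography}{99}\small
\bibitem{ABRS} E. Abbe, E. Boix, P. Ralli, C. Sandon. Graph powering and spectral robustness. arXiv:1809.04818.
\bibitem{AS} E. Abbe, C. Sandon. Detection in the stochastic block model with multiple clusters: proof of the achievability conjectures, acyclic BP, and the information-computation gap. arXiv:1512.09080.
\bibitem{AMP} K. Ahn, D. Medarametla, A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.
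\bibitem{AN} K. B. Athreya, P. E. Ney. \emph{Branching Processes}. Springer, 1972.
\bibitem{BB} S. Bhattacharyya, P. J. Bickel. Spectral clustering and block models: a review and a new algorithm. arXiv preprint, August 2015.
\bibitem{BJR} B. Bollob\'as, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms} 31 (2007).
\bibitem{BLM} C. Bordenave, M. Lelarge, L. Massouli\'e. Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. \emph{FOCS} 2015.
\bibitem{Br} U. Brandes. A faster algorithm for betweenness centrality. \emph{J. Math. Sociol.} 25 (2001).
\bibitem{C} L. H. Y. Chen. Poisson approximation for dependent trials. \emph{Ann. Probab.} 3 (1975).
\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore, L. Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84 (2011).
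\bibitem{DM} D. Dong, T. McKenzie. Bethe Hessian recovery through the Kesten--Stigum regime. arXiv:2610.41802.
\bibitem{F} M. Fiedler. Algebraic connectivity of graphs. \emph{Czechoslovak Math. J.} 23 (1973).
\bibitem{HHM} R. van der Hofstad, G. Hooghiemstra, P. Van Mieghem. Distances in random graphs with finite variance degrees. \emph{Random Structures Algorithms} 27 (2005).
\bibitem{K} J. B. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. \emph{Psychometrika} 29 (1964).
\bibitem{LR} J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43 (2015).
\bibitem{LJ} S. Loomba, N. S. Jones. Geodesic length distribution in sparse network ensembles. arXiv:2111.02330.
\bibitem{M} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC} 2014.
\bibitem{MNS1} E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162 (2015).
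\bibitem{MNS2} E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. \emph{Combinatorica} 38 (2018).
\bibitem{NJW} A. Y. Ng, M. I. Jordan, Y. Weiss. On spectral clustering: analysis and an algorithm. \emph{NIPS} 2001.
\bibitem{R} B. A. Rogozin. An estimate for concentration functions. \emph{Theory Probab. Appl.} 6 (1961).
\bibitem{Sch} H. H. Schaefer. \emph{Banach Lattices and Positive Operators}. Springer, 1974.
\bibitem{SM} L. Stephan, L. Massouli\'e. Robustness of spectral methods for community detection. \emph{COLT} 2019; arXiv:1811.05808.
\bibitem{We} P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12 (1972).
\end{thebibliography}
\end{document}
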